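\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Nonlinear mixed-frequency IV regression\\ with an additive first stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mixed-frequency IV regression of Babii (2020), a low-frequency instrument identifies a linear functional of an endogenous high-frequency path. We study how far this extends when the instrument shifts the path additively. For Gaussian noise, we construct an analytic first stage under which one scalar instrument identifies \emph{every} square-integrable functional of the path. We then find the statistical cost of nonlinearity. Let the functional be a polynomial of degree $p$ with kernels of Sobolev smoothness $b$. Let the first stage be $\eta$-H\"older in an instrument from $[0,1]^q$ and have Sobolev smoothness $\kappa$ in time. For every such first stage, the minimax mean-integrated squared error from $T$ periods is at least of order
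\[
T^{-2b/\{2b+2p(\kappa+1)+p(p+1)\eta/q\}}.
\]
Under moment, density, and weak dependence conditions, this order is exact for the best first stage at each $T$. A Tikhonov estimator that does not know the first stage attains it up to logarithms for an explicit fixed first stage. If $b\ge p(p-1)\eta/(2q)$, it does so for almost every first stage, in the sense of prevalence.
\end{abstract}

\noindent{\footnotesize\textbf{Keywords}: mixed-frequency data, completeness, order condition, Volterra series, minimax rates, Tikhonov regularization, prevalence.\\
\textbf{JEL Classifications}: C14, C22, C26}

\section{Introduction}
Prices and order flows are recorded almost continuously, whereas a credible instrument often delivers one number per day. Counting equations and unknowns suggests that such an instrument says little about the effect of a whole intraday path. \cite{babii} shows that the count is misleading. If the outcome is linear in the path and the error is mean independent of the instrument, a single low-frequency variable can identify the entire slope function. Under a source condition of order $\gamma\le1$, his estimator has mean-integrated squared error $O(T^{-2\gamma/(2\gamma+1)})$.

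This leaves two questions. The first is whether linearity is what allows one number to instrument a path. The second concerns accuracy. A source condition is expressed through the operator generated by the instrument, so it does not say how informative a low-frequency instrument can be. In this paper, we answer both questions for additive first stages, $Z=g(W)+V$, where $Z$ is the path, $W\in[0,1]^q$ is the instrument, and the noise $V$ is independent of $W$.

Linearity is not needed for identification. For Brownian or other Gaussian noise, we give an analytic curve $g$ such that a scalar instrument with infinite support identifies every square-integrable functional of $Z$ (Theorem~\ref{thm:id}).

Nonlinearity does have a statistical cost, and our main results compute it. Consider polynomial functionals of degree $p$ whose kernels have Sobolev smoothness $b$. Let $g$ be $\eta$-H\"older with values in a Sobolev space of order $\kappa$. For \emph{every} such $g$, even a known one, the minimax risk for the kernels is at least of order $T^{-\rho}$, where
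\begin{equation}\label{eq:rho}
\rho=\frac{2b}{2b+2a_p+p},\qquad a_p=p\Big(\kappa+\frac12\Big)+\theta\,\frac{p(p+1)}2,\qquad\theta=\frac\eta q
\end{equation}
(Theorem~\ref{thm:lower}). The number $a_p$ acts as the degree of ill-posedness. Its last term is the price of using a low-dimensional instrument, and it grows \emph{quadratically} in the degree. Counting monomials would only give $\theta p$.

The bound cannot be improved. Under moment, density, and weak dependence conditions, it is attained up to a constant by a first stage chosen for the sample size, and up to logarithms by one fixed first stage (Theorem~\ref{thm:explicit}). Nor are these examples exceptional. If $b\ge\theta p(p-1)/2$, which is no restriction in the linear model, then $\rho$ is the minimax exponent for almost every first stage in the H\"older space (Theorem~\ref{thm:generic}). The estimator has a closed form and uses neither $g$ nor the distribution of the noise.

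\paragraph{Contribution and related literature.}
Three lines of work are relevant. The first concerns identification with few instruments. Completeness is the standard condition in nonparametric IV regression, see \cite{np}, and its usual sufficient conditions need as many instruments as regressors. \cite{andrews} and \cite{loh23} study examples and genericity of complete joint distributions, the latter with constrained instruments. \cite{ms} give finite-dimensional curved exponential families that are complete. \cite{loh19} and \cite{div} obtain identification with discrete instruments from independence restrictions on the structural error. Our example uses only mean independence of that error, and it combines an infinite-dimensional regressor with additive Gaussian noise. It rests on the correspondence of \cite{bohr} between Dirichlet series and power series in infinitely many variables, see also \cite{hls}.

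The second concerns rates. Minimax results for IV regression are given by \cite{hh}, \cite{cr}, and \cite{meunier}. Functional regressors with functional instruments are treated by \cite{fvb} and, with minimax bounds, by \cite{johannes}. In these papers, the ill-posedness is an assumption. Here it is derived from the dimension of the instrument, the smoothness of the first stage, and the degree of the model. For $p=1$, our lower bound amounts to combining the reduction of \cite{cr} with classical bounds on singular values of smooth kernels, see \cite{bs}. To our knowledge, the exponent for $p\ge2$ and its attainment by almost every first stage are new. Polynomial functional regression with exogenous regressors is studied by \cite{ym}.

The third supplies tools. Bounding a polynomial by its values on a curve is a problem about norming sets, and \cite{by} give examples based on algebraic curves of high degree. We need the best dependence on the number of variables under a H\"older constraint. The notion of ``almost every'' is that of \cite{hsy}. The proof of Theorem~\ref{thm:generic} applies the small-ball method of \cite{mendelson} once for each degree.

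Section~\ref{sec:model} sets out the model and the identification result. Section~\ref{sec:tik} defines the estimator and states the bounds. Section~\ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{Nonlinear mixed-frequency IV regression}\label{sec:model}
This section describes the model and shows that a scalar instrument can identify it without any restriction on the functional form.

\subsection{The model}
The data are a stationary sample $(Y_t,Z_t,W_t)_{t=1}^T$, with outcome $Y_t\in\R$, path $Z_t\in H=L_2(S)$, and instrument $W_t\in[0,1]^q$. They satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
Y_t&=\varphi(Z_t)+U_t, &\qquad&\E[U_t|W_t]=0,\\
Z_t&=g(W_t)+V_t, &&V_t\text{ independent of }W_t.
\end{aligned}
\end{equation}
We call $g:[0,1]^q\to H$ the first stage, and drop $t$ when only one period is involved. Let $\cP_p$ be the space of polynomial, or Volterra, functionals
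\[
\varphi(z)=\beta_0+\sum_{k=1}^p\int_{S^k}\beta_k(s_1,\dots,s_k)z(s_1)\cdots z(s_k)\,\dx s_1\cdots\dx s_k
\]
with symmetric kernels $\beta_k\in L_2(S^k)$. We put $\|\varphi\|^2=\sum_{k=0}^p\|\beta_k\|^2$, so that $\E\|\hat\varphi-\varphi\|^2$ is the mean-integrated squared error of the kernels. The structural equation of \cite{babii} has $p=1$ and $\beta_0=0$.

\begin{example}[Interacting elasticities]
Let $Y$ be the log of daily electricity supply, $Z(s)$ the log price at time $s$, and $W$ the temperature. With start-up costs, the response to the evening price may depend on the afternoon price. For $p=2$, the elasticity at time $s$ is $\beta_1(s)+2\int\beta_2(s,s')Z(s')\dx s'$, which allows for this.
\end{example}

\subsection{Identification}
A square-integrable functional $\varphi$ is identified if
\begin{equation}\label{eq:complete}
\E\phi(Z)^2<\infty\quad\text{and}\quad\E[\phi(Z)|W]=0\qquad\Longrightarrow\qquad\phi(Z)=0\ \text{ a.s.}
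\end{equation}
This is much stronger than the linear completeness of \cite{babii}. For instance, his simulations use $g(w)(s)=\sqrt{s^2+w^2}$ and centered Brownian noise. Then $\int u(s)Z(s)^2\dx s$ has a constant conditional mean for every bounded $u$ with $\int u=0$, so Eq.~\ref{eq:complete} fails. The failure is due to the shape of this curve rather than to its dimension.

Let $V$ be a centered Gaussian element of $H$ with Karhunen--Lo\`eve expansion $V=\sum_{j\ge1}\zeta_jh_j$, where the $\zeta_j$ are i.i.d.\ $N(0,1)$ and the $h_j$ are orthogonal and nonzero. For the Brownian motion on $[0,1]$,
\[
h_j(s)=\frac{\sqrt2\sin((j-1/2)\pi s)}{(j-1/2)\pi}.
\]

\begin{theorem}\label{thm:id}
Let $V$ be as above, and let $W\in[0,1]$ be independent of $V$ with infinite support. Let $\mathfrak p_j$ be the $j$th prime and
\[
g(w)=\sum_{j\ge1}\mathfrak p_j^{-2-w}h_j .
\]
Then $Z=g(W)+V$ satisfies Eq.~\ref{eq:complete}.
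\end{theorem}

With this first stage, $\E[\phi(Z)|W=w]$ is a Dirichlet series in $w$. By unique factorization, each Hermite coefficient of $\phi$ appears in a separate term of the series.

\section{Tikhonov regularization and minimax rates}\label{sec:tik}
We now fix $p\ge1$ and ask how accurately $\varphi\in\cP_p$ can be estimated. The noise need not be Gaussian from here on.

\subsection{Estimator}
Fix an orthonormal basis $(e_j)_{j\ge1}$ of $H$. For $\bj=(j_1,\dots,j_k)$, let $\beta_{k,\bj}$ be the coefficient of $\beta_k$ on $e_{j_1}\otimes\dots\otimes e_{j_k}$, and let $|\bj|=\max_lj_l$. For $b>0$ and $\kappa\ge0$, put
\[
\|\varphi\|_b^2=\beta_0^2+\sum_{k=1}^p\sum_{\bj}|\bj|^{2b}\beta_{k,\bj}^2,\qquad|z|_\kappa^2=\sum_{j\ge1}j^{2\kappa}\langle z,e_j\rangle^2 .
\]
Let $\cP_p^b$ and $H^\kappa$ be the corresponding Hilbert spaces. For $S=[0,1]$ and the trigonometric basis, these are periodic Sobolev norms.

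For $N$ a power of two, let $\cD_N$ be the partition of $[0,1]^q$ into $N$ congruent boxes, obtained by halving the coordinates in cyclic order. We use the indicators of these boxes as instrument functions:
\[
\hat r=\Big(\frac{\sqrt N}T\sum_{t=1}^TY_t\one_I(W_t)\Big)_{I\in\cD_N},\qquad
\hat K\phi=\Big(\frac{\sqrt N}T\sum_{t=1}^T\phi(Z_t)\one_I(W_t)\Big)_{I\in\cD_N}.
\]
With $\alpha=N/T$, let
\begin{equation}\label{eq:est}
\tilde\varphi=\argmin_{\phi\in\cP_p^b}\|\hat r-\hat K\phi\|^2+\alpha\|\phi\|_b^2=\hat K^*(\alpha\,\mathrm{Id}+\hat K\hat K^*)^{-1}\hat r,
\end{equation}
where the adjoint is taken in $\cP_p^b$. This is a standard penalized minimum distance estimator, cf.\ \cite{cp}, and computing it requires solving an $N\times N$ linear system. Given a bound $R$ on $\|\varphi\|_b$, our estimator is $\hat\varphi=\tilde\varphi\min\{1,R/\|\tilde\varphi\|\}$.

\subsection{Statistical properties}
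Fix $\eta>0$ and let $r=\lceil\eta\rceil-1$. Let $\cG$ be the Banach space of maps $g:[0,1]^q\to H^\kappa$ with $r$ continuous derivatives, those of order $r$ being H\"older with exponent $\eta-r$. Its usual norm is denoted by $\|g\|_\cG$. Fix $R>0$ and $M\ge1$.

\begin{assumption}\label{as:design}
The instrument has a density $f$ on $[0,1]^q$ with $1/M\le f\le M$, and $\E\|V\|^{2p}\le M$.
\end{assumption}

\begin{assumption}\label{as:class}
(i) $\varphi\in\cP_p$ and $\|\varphi\|_b\le R$; (ii) $\E[U^2|W]\le1$; (iii) for every real square-integrable function $\psi$,
\[
\mathrm{Var}\Big(\sum_{t=1}^T\psi(Y_t,Z_t,W_t)\Big)\le MT\,\E\psi(Y,Z,W)^2 .
\]
\end{assumption}

Condition (iii) holds for i.i.d.\ data and, with a suitable $M$, for time series with summable maximal correlation coefficients.

Fix $f$ and the law of $V$. Let $\mathcal M(g)$ be the set of distributions of the sample that satisfy Eq.~\ref{eq:model} and Assumption~\ref{as:class} with first stage $g$. The minimax risk is
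\[
\mathcal R_T(g)=\inf_{\check\varphi}\sup_{\mathcal M(g)}\E\|\check\varphi-\varphi\|^2,
\]
where the estimators $\check\varphi$ may depend on $g$, $f$, and the law of $V$. Recall $\theta$, $a_p$, and $\rho$ from Eq.~\ref{eq:rho}.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:design}, for every $G>0$ there is $c>0$ such that
\[
\mathcal R_T(g)\ge cT^{-\rho}\qquad\text{for all }T\ge1\text{ and all }\|g\|_\cG\le G .
\]
The bound holds already for i.i.d.\ data and for the kernel $\beta_p$ alone.
\end{theorem}

To see where $p(p+1)/2$ comes from, take $p=2$ and $\kappa=0$, and consider symmetric bilinear forms $Q$ in $J$ variables. Write $g=d_0+d_1+d_2$, where $d_0$ and $d_0+d_1$ are piecewise polynomial approximations on $cJ$ and $cJ^2$ boxes. Then $d_1$ is of order $J^{-\theta}$ and $d_2$ is of order $J^{-2\theta}$. Each of the identities $Q(d_0,\cdot)\equiv0$ and $Q(d_1,d_1)\equiv0$ uses only a small fraction of the degrees of freedom of $Q$. Once both hold,
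\[
Q(g,g)=2Q(d_1,d_2)+Q(d_2,d_2)=O(J^{-(1+2)\theta}).
\]

For $p=1$, the proof needs only $\E[V|W]=0$ and $\E[\|V\|^2|W]\le M$ in place of independence. It therefore applies to the linear model of \cite{babii} with an instrument in $[0,1]^q$, a bounded conditional variance of the path, and $g(w)=\E[Z|W=w]$ in $\cG$. In that model, no instrument function or regularization scheme can improve on $T^{-b/(b+\kappa+1+\theta)}$ over a Sobolev ball. If $g$ is infinitely differentiable, as in Theorem~\ref{thm:id}, then $\theta$ can be taken arbitrarily large and no polynomial rate is possible.

For the upper bounds, let $L_n$ be the smallest power of two with $L_n\ge n^{2p+2}$. For $T\ge2$, set
\begin{equation}\label{eq:tuning}
n=\Big\lceil\frac{\log_2T}{2b+2a_p+p}\Big\rceil,\qquad J=2^n,\qquad N=L_nJ^p .
\end{equation}

\begin{theorem}\label{thm:explicit}
Let Assumption~\ref{as:design} hold, and let $b>0$ and $G>0$.
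\begin{enumerate}
\item[(i)] There are $c,C>0$ such that, for all $T\ge2$,
\[
cT^{-\rho}\le\inf_{\|g\|_\cG\le G}\mathcal R_T(g)\le CT^{-\rho}.
\]
\item[(ii)] There is an explicit $g$ with $\|g\|_\cG\le G$, depending on neither $T$ nor $b$, for which the estimator tuned by Eq.~\ref{eq:tuning} satisfies
\begin{equation}\label{eq:upper}
\sup_{\mathcal M(g)}\E\|\hat\varphi-\varphi\|^2=O\big(T^{-\rho}\log^AT\big),
\end{equation}
where $A$ depends only on $p$ and $\theta$.
\end{enumerate}
\end{theorem}

The first stage in this theorem is a nested factorial design. The coarse position of the instrument selects a coordinate of the path and shifts it. Its position on a finer scale selects a second coordinate and shifts it by less, and so on for $p$ levels.

\subsection{Almost every first stage}
First stages are rarely designed, so it matters whether the rate requires a special structure. The following notion of \cite{hsy} extends ``Lebesgue almost every'' to infinite dimensions.

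\begin{definition}
A Borel set $\cG_0\subset\cG$ is prevalent if there is a random element $\xi$ of $\cG$, with compact support, such that $\Pr(g+\xi\in\cG_0)=1$ for every $g\in\cG$.
\end{definition}

Prevalent sets are dense. In finite dimensions, they are exactly the Borel sets whose complement has Lebesgue measure zero.

\begin{theorem}\label{thm:generic}
Let Assumption~\ref{as:design} hold, and let $b>0$ satisfy $b\ge\theta p(p-1)/2$. There is a prevalent set $\cG_0\subset\cG$, which may depend on $f$, such that the estimator tuned by Eq.~\ref{eq:tuning} satisfies Eq.~\ref{eq:upper} for every $g\in\cG_0$, with $A$ depending only on $p$ and $\theta$. In particular,
\[
\lim_{T\to\infty}\frac{\log\mathcal R_T(g)}{\log T}=-\frac{2b}{2b+2p(\kappa+1)+p(p+1)\eta/q}\qquad\text{for every }g\in\cG_0 .
\]
\end{theorem}

No completeness, source, or link condition is assumed. As an illustration, take $q=1$, $\eta=2$, $\kappa=0$, and $b=6$. For almost every first stage, the minimax exponents of the linear, quadratic, and cubic models are $2/3$, $3/7$, and $2/7$. The statement is relative to $\cG$: by Theorem~\ref{thm:lower}, a first stage with more than $\eta$ H\"older derivatives belongs to the exceptional set.

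\section{Conclusions}\label{sec:concl}
A low-frequency instrument that shifts a path additively can identify much more than a linear slope. With Gaussian noise and a suitable first stage, one scalar identifies every square-integrable functional. The dimension of the instrument matters instead for the rate. In a polynomial model of degree $p$ with an $\eta$-H\"older first stage, it contributes at least $p(p+1)\eta/(2q)$ to the degree of ill-posedness. For sufficiently smooth kernels, this is the exact contribution for almost every first stage.

Some questions remain. We have not determined the exponent for almost every first stage when $b<\theta p(p-1)/2$, nor whether a fixed first stage must lose a logarithm. The upper bounds use fully observed paths and known smoothness indices. Finally, the lower bound concerns mean independence, and a stronger restriction on the structural error might allow faster rates.

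\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand\thesection{A.\arabic{section}}
\begin{center}{\LARGE\textbf{APPENDIX}}\end{center}

\section{Proofs}
\paragraph{Notation:} Positive constants $c,C$ may depend on $p,q,\eta,\kappa,b,R,M$ and on a bound $G$ for the norm of the first stage. The integers $J$ and $N$ are powers of two, and $a_k$ is defined as $a_p$ with $k$ in place of $p$. For $F\in\cP_p$, let $F^{\le J}$ retain the constant and the coefficients with $|\bj|\le J$. Then
\begin{equation}\label{eq:basic}
\|F-F^{\le J}\|\le J^{-b}\|F\|_b,\qquad|F(z)|^2\le\|F\|^2\sum_{k=0}^p\|z\|^{2k}.
\end{equation}

The partitions $\cD_N$ are nested, and the sides of their boxes are within a factor of two of $N^{-1/q}$. Let $\Pi_Ng$ equal, on each box of $\cD_N$, the Taylor polynomial of $g$ of degree $r$ at the center of that box. Then
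\begin{equation}\label{eq:taylor}
\sup_w|g(w)-\Pi_Ng(w)|_\kappa\le CN^{-\theta}\|g\|_\cG .
\end{equation}
Fix a smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^q$. Choose it equal to one on a cube that contains $[1/4,3/4]^q$ and has volume at least $1-1/(2p)$. Let $\chi_I$ be its affine copy on a box $I$. For $I\in\cD_N$, derivatives of $\chi_I$ of order $l$ are $O(N^{l/q})$, and the supports are disjoint. Interpolating between the orders $r$ and $r+1$ gives
\begin{equation}\label{eq:bump}
\Big\|\sum_{I\in\cD_N}\chi_Iz_I\Big\|_\cG\le CN^\theta\max_I|z_I|_\kappa .
\end{equation}
Lastly, put
\[
[F]_{g,N}^2=N\sum_{I\in\cD_N}\Big(\int_IF(g(w))f(w)\dx w\Big)^2 .
\]
This is the squared $L_2$ norm of the projection of $F(g)f$ on the step functions of $\cD_N$, so it is nondecreasing in $N$.

\subsection*{Identification}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
For a finitely supported multi-index $\nu$, let $H_\nu=\prod_jH_{\nu_j}(\zeta_j)$ be the product of monic Hermite polynomials. We use the Cameron--Martin formula and three standard facts, see \cite{janson}. The span of the $H_\nu$ is dense in the $L_4$ space generated by $(\zeta_j)$. Hypercontractivity gives $\|H_\nu\|_{L_4}\le3^{\sum_j\nu_j/2}\sqrt{\nu!}$. For real $x\in\ell_2$,
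\[
\mathcal E(x)=\exp\Big(\sum_jx_j\zeta_j-\frac12\sum_jx_j^2\Big)=\sum_\nu\frac{x^\nu}{\nu!}H_\nu\qquad\text{in }L_2 .
\]

Put $x(w)=(\mathfrak p_j^{-2-w})_j$. By the Cameron--Martin formula, the law $\mu_w$ of $g(w)+V$ has density $\mathcal E(x(w))$ with respect to the law $\mu$ of $V$. Let $\phi$ satisfy the left side of Eq.~\ref{eq:complete}. Then $\phi\in L_2(\mu_w)$ for some $w$. The density $\dx\mu/\dx\mu_w$ is log-normal, so H\"older's inequality gives $\phi\in L_{4/3}(\mu)$.

For every complex $x\in\ell_1$,
\[
\sum_\nu\frac{|x^\nu|}{\nu!}\|H_\nu\|_{L_4}\le\prod_j\sum_{l\ge0}\frac{(\sqrt3|x_j|)^l}{\sqrt{l!}}<\infty,
\]
and $x(w)\in\ell_1$ whenever $\mathrm{Re}\,w>-1$. For an integer $m=\prod_j\mathfrak p_j^{\nu_j}$, put $c_m=\E[\phi(V)H_\nu]/\nu!$. Integrating term by term,
\[
\E\phi(g(w)+V)=\E[\phi(V)\mathcal E(x(w))]=\sum_{m\ge1}c_mm^{-2-w},\qquad w\in[0,1].
\]
The series converges absolutely, and is holomorphic, on $\mathrm{Re}\,w>-1$. It vanishes almost surely at $w=W$, hence on the support of $W$, which has an accumulation point in $[0,1]$. So it vanishes identically.

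If $m$ were the first index with $c_m\ne0$, multiplying by $m^{2+w}$ and letting $w\to\infty$ would give a contradiction. Thus $\E[\phi(V)H_\nu]=0$ for all $\nu$, and $\phi=0$ $\mu$-almost everywhere. The claim follows because $\mu_w\ll\mu$ for all $w$.
\end{proof}

\subsection*{The lower bound}
Theorem~\ref{thm:lower} rests on two lemmas. The first removes the noise from the first stage.

\begin{lemma}\label{lem:noise}
Let $(\sS\phi)(z)=\E\phi(z+V)$. Then $\sS$ is a linear bijection of $\cP_p$ that preserves the kernel of order $p$. Both $\sS$ and $\sS^{-1}$ have norm at most $C$, for $\|\cdot\|$ and for $\|\cdot\|_b$. Moreover, $\E[\phi(Z)|W]=(\sS\phi)(g(W))$.
\end{lemma}
\begin{proof}
The kernel of order $k$ of $\sS\phi$ is the sum over $l\ge k$ of $\binom lk$ times the contraction of $\beta_l$ with $\E V^{\otimes(l-k)}$. Deleting indices does not increase the weight $|\bj|$. By the Cauchy--Schwarz inequality, contraction therefore has norm at most $\E\|V\|^{l-k}$ for both norms. The map $\mathrm{Id}-\sS$ lowers the degree and annihilates constants, so $\sS^{-1}=\sum_{l=0}^p(\mathrm{Id}-\sS)^l$. The last claim follows from independence.
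\end{proof}

The second lemma finds many polynomials that nearly vanish on the range of $g$.

\begin{lemma}\label{lem:invisible}
There is $N_0=N_0(p,q,\eta)$ with the following property. For $J\ge N_0$ and $\|g\|_\cG\le G$, there is a space $\mathcal Q$ of homogeneous polynomials of degree $p$ in the coordinates $J<j\le2J$ such that $\dim\mathcal Q\ge J^p/(2\,p!)$ and
\[
\sup_w|F(g(w))|\le CJ^{p/2-a_p}\|F\|\qquad\text{for all }F\in\mathcal Q .
\]
\end{lemma}
\begin{proof}
Let $P$ be the projection on these coordinates, and let $N_0$ be a power of two. Put $u_0=0$, $u_k=P\Pi_{J^k/N_0}g$ for $1\le k\le p$, and $u_{p+1}=Pg$. With $d_k=u_{k+1}-u_k$, we have $Pg=\sum_{k=0}^pd_k$. By Eq.~\ref{eq:taylor} and $\|Pz\|\le J^{-\kappa}|z|_\kappa$,
\[
\sup_w\|d_k(w)\|\le CN_0^\theta J^{-\kappa-k\theta},\qquad0\le k\le p .
\]

Identify homogeneous polynomials $F$ with symmetric $p$-linear forms $Q$ on the range of $P$. They form a space of dimension at least $J^p/p!$. Define $\mathcal Q$ by the requirement that
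\begin{equation}\label{eq:constraints}
Q\big(d_{i_1}(w),\dots,d_{i_k}(w),\cdot,\dots,\cdot\big)=0
\end{equation}
for all $w$, all $1\le k\le p$, and all $i_1,\dots,i_k\in\{0,\dots,k-1\}$. The left side has $J^{p-k}$ entries. Each entry is a polynomial in $w$ of degree at most $rp$ on each of $J^k/N_0$ boxes. Hence Eq.~\ref{eq:constraints} amounts to at most $C_0J^p/N_0$ linear equations in total, where $C_0$ depends only on $p,q,\eta$. Choosing $N_0\ge2\,p!\,C_0$ gives the dimension bound.

For $Q\in\mathcal Q$, expand $F(g(w))$ into the $(p+1)^p$ terms $Q(d_{i_1},\dots,d_{i_p})$. By symmetry, we may order each term so that $i_1\le\dots\le i_p$. By Eq.~\ref{eq:constraints}, it vanishes unless $i_k\ge k$ for every $k$. Each remaining term is at most
\[
C\|F\|J^{-p\kappa-\theta(1+2+\dots+p)}=C\|F\|J^{p/2-a_p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $J\ge N_0$ be the smallest power of two with $J^{2b+2a_p+p}\ge T$. Let $(F_i)$ be an orthonormal basis of $\mathcal Q$ for $\|\cdot\|$. The sum $\sum_iF_i(g(w))^2$ is the squared norm of evaluation at $g(w)$ on $\mathcal Q$, so it is at most $CJ^{p-2a_p}$. Hence at least half of the basis satisfies
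\[
\E F_i(g(W))^2\le CJ^{-2a_p}.
\]
Label these elements $F_1,\dots,F_D$, where $cJ^p\le D\le J^p$.

Let $\delta=c_0J^{-b-p/2}$ with a small constant $c_0$. For $\tau\in\{-1,1\}^D$, put $F_\tau=\delta\sum_i\tau_iF_i$ and $\varphi_\tau=\sS^{-1}F_\tau$. By Lemma~\ref{lem:noise}, $\|\varphi_\tau\|_b\le Cc_0\le R$. Following the reduction of \cite{cr}, generate i.i.d.\ observations with
\[
Y=F_\tau(g(W))+\varepsilon,\qquad\varepsilon\sim N(0,1/2)\text{ independent of }(W,V).
\]
The error $U=Y-\varphi_\tau(Z)$ satisfies $\E[U|W]=0$. By Eq.~\ref{eq:basic},
\[
\E[U^2|W]=\tfrac12+\mathrm{Var}(\varphi_\tau(Z)|W)\le\tfrac12+Cc_0^2\le1 .
\]
So these distributions belong to $\mathcal M(g)$.

The law of $(Z,W)$ does not depend on $\tau$. If two sign vectors differ only in coordinate $i$, the Kullback--Leibler divergence between the samples is
\[
4T\delta^2\,\E F_i(g(W))^2\le Cc_0^2\,TJ^{-2b-p-2a_p}\le\tfrac12 .
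\]
Under this bound, Assouad's lemma \citep[Theorem 2.12]{tsybakov} states that every estimator of $\tau$ makes at least $D/4$ expected sign errors for some $\tau$. Since $\sS$ preserves the top kernel, $\langle\varphi_\tau,F_i\rangle=\delta\tau_i$. Estimate $\tau_i$ by the sign of $\langle\check\varphi,F_i\rangle$. Each error contributes at least $\delta^2$ to the squared error of the top kernel. The risk is therefore at least $D\delta^2/4\ge cJ^{-2b}\ge cT^{-\rho}$.
\end{proof}

\subsection*{The explicit first stage}
The next lemma reduces both upper bounds to a deterministic inequality.

\begin{lemma}\label{lem:risk}
Suppose that $\|g\|_\cG\le G$ and that, for some $\Lambda,J,N$,
\begin{equation}\label{eq:stable}
\|F\|\le\Lambda\big(J^{a_p}[F]_{g,N}+J^{-b}\|F\|_b\big)\qquad\text{for all }F\in\cP_p^b .
\end{equation}
Then the estimator with $N$ boxes satisfies
\[
\sup_{\mathcal M(g)}\E\|\hat\varphi-\varphi\|^2\le C\Lambda^2\big(J^{2a_p}N/T+J^{-2b}\big).
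\]
\end{lemma}
\begin{proof}
Let $K=\E\hat K$, and let $\|\cdot\|_\infty$ be the operator norm from $(\cP_p,\|\cdot\|)$ to $\R^N$. Bound it by the Hilbert--Schmidt norm, and apply Assumption~\ref{as:class}(iii) to each coordinate. Since $\sum_I\one_I=1$,
\[
\E\|\hat r-\hat K\varphi\|^2\le M\alpha,\qquad\E\|\hat K-K\|_\infty^2\le M\alpha\sum_{k=0}^p\E\|Z\|^{2k}\le C\alpha .
\]
Put $X^2=\|\hat r-\hat K\varphi\|^2/\alpha+R^2$, so that $\E X^2\le C$, and let $\Delta=\tilde\varphi-\varphi$. Comparing the objective in Eq.~\ref{eq:est} at $\tilde\varphi$ and at $\varphi$ gives $\|\hat K\Delta\|\le2\sqrt\alpha X$ and $\|\Delta\|_b\le2X$.

We have $\|K\Delta\|=[\sS\Delta]_{g,N}$. Lemma~\ref{lem:noise} and Eq.~\ref{eq:stable} thus yield
\[
\|\Delta\|\le C\Lambda X\big(J^{a_p}\sqrt\alpha+J^{-b}\big)+\lambda\|\Delta\|,\qquad\lambda=C\Lambda J^{a_p}\|\hat K-K\|_\infty .
\]
The estimator $\hat\varphi$ is the projection of $\tilde\varphi$ on a ball of radius $R$ that contains $\varphi$, so $\|\hat\varphi-\varphi\|\le\min\{\|\Delta\|,2R\}$. Use the first bound if $\lambda\le1/2$ and the second otherwise. In both cases,
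\[
\|\hat\varphi-\varphi\|\le2C\Lambda X\big(J^{a_p}\sqrt\alpha+J^{-b}\big)+4R\lambda .
\]
It remains to square and take expectations.
\end{proof}

\begin{lemma}\label{lem:design}
Let $I_0\in\cD_v$, $\epsilon\in(0,1]$, and $J\ge1$. There are $N\le CvJ^p$ and a map $g'$ supported in $I_0$, with $\|g'\|_\cG\le C\epsilon$, such that every $g$ equal to $g'$ on $I_0$ satisfies Eq.~\ref{eq:stable} with $\Lambda=C\epsilon^{-p}v^{p\theta+1/2}$. The map $g'$ and the constants do not depend on $b$.
\end{lemma}
\begin{proof}
For a box $I\in\cD_m$, choose a box of $\cD_{4^qm}$ on which $\chi_I=1$, and call it the core of $I$. Let $\bar p$ be the smallest power of two above $p$, and let $\mathcal X=\{0,\dots,\bar p-1\}$.

Generation zero consists of $I_0$. To form generation $k$, split the core of each box of generation $k-1$ into $\bar pJ$ boxes. Label them by the distinct pairs $(j_I,x_I)\in\{1,\dots,J\}\times\mathcal X$. Boxes of generation $k$ belong to $\cD_{N_k}$, where $N_k=v(4^q\bar pJ)^k$. Put
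\[
g'=\sum_{k=1}^p\epsilon_k\sum_{I\text{ of generation }k}x_I\chi_Ie_{j_I},\qquad\epsilon_k=\epsilon N_k^{-\theta}J^{-\kappa}\le1 .
\]
By Eq.~\ref{eq:bump}, $\|g'\|_\cG\le C\epsilon$.

Each pair $(\bj,x)\in\{1,\dots,J\}^p\times\mathcal X^p$ is the sequence of labels leading to exactly one box of generation $p$. On the core of that box, $g'=\sum_k\epsilon_kx_ke_{j_k}$. If $F$ has kernels $\beta_k$, then
\[
u_\bj(x)=F\Big(\sum_{k=1}^p\epsilon_kx_ke_{j_k}\Big)
\]
is a polynomial of degree at most $p$ on $\R^p$. Its coefficient on $x_1\cdots x_k$ is $k!\,\epsilon_1\cdots\epsilon_k\,\beta_{k,(j_1,\dots,j_k)}$. Such polynomials are determined by their values on $\mathcal X^p$. By the equivalence of norms in finite dimensions,
\[
\sum_{x\in\mathcal X^p}u_\bj(x)^2\ge c(\epsilon_1\cdots\epsilon_p)^2\sum_{k=0}^p\beta_{k,(j_1,\dots,j_k)}^2 .
\]
Take $N=4^qN_p$, keep only the cores of generation $p$, and sum over $\bj$. This gives
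\[
[F]_{g,N}\ge cN^{-1/2}\epsilon_1\cdots\epsilon_p\|F^{\le J}\|\ge c\,\epsilon^pv^{-p\theta-1/2}J^{-a_p}\|F^{\le J}\| .
\]
Together with Eq.~\ref{eq:basic}, this proves Eq.~\ref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
For $J$ in Eq.~\ref{eq:tuning}, both $J^{2a_p+p}/T$ and $J^{-2b}$ are of order $T^{-\rho}$. Part (i) follows from Theorem~\ref{thm:lower} and from Lemmas~\ref{lem:risk} and~\ref{lem:design}, with $v=1$ and a small constant $\epsilon$.

For (ii), let $v_n$ be the smallest power of two with $v_n\ge(n+1)^2$. The sequence is nondecreasing and $\sum_{n\ge1}1/v_n<1$, so disjoint boxes $I_n\in\cD_{v_n}$ can be chosen one after another. On $I_n$, place the map of Lemma~\ref{lem:design} with $J=2^n$ and $\epsilon=cn^{-2}$. For small $c$, the sum $g$ of these maps has norm at most $G$. For large $n$, the number $L_nJ^p$ exceeds the $N$ of that lemma. By monotonicity, Eq.~\ref{eq:stable} then holds with $N=L_nJ^p$ and $\Lambda=Cn^{2p+2p\theta+1}$. Lemma~\ref{lem:risk} gives Eq.~\ref{eq:upper}.
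\end{proof}

\subsection*{Almost every first stage}
For a general first stage, coefficients with $|\bj|>J$ could offset the signal from the others. The next lemma controls them. It is the only place where the lower bound on $b$ is used.

\begin{lemma}\label{lem:width}
Let $1\le k\le p$, $b\ge\theta k(k-1)/2$, $\|g\|_\cG\le G$, and $J=2^n$ with $n\ge1$. There is a closed subspace $\cN\subset\cP_k^b$, of codimension at most $Cn^{2k}J^k$, such that
\[
|F(g(w)+y)|\le Cn^{2k}J^{k/2-a_k-b}\|F\|_b
\]
for all $F\in\cN$, all $w$, and all $|y|_\kappa\le J^{-k\theta}$.
\end{lemma}
\begin{proof}
Adjoin a unit vector $e_0$ orthogonal to $H$. Then $F(z)=\langle\bar\beta,(e_0+z)^{\otimes k}\rangle$, where $\bar\beta=\sum_{l\le k}\beta_l\otimes e_0^{\otimes(k-l)}$. Let $m=kn$, and write $e_0+g(w)+y=\sum_{i=0}^{m+1}d_i$ with
\[
d_0=e_0+\Pi_1g,\qquad d_i=\Pi_{2^i}g-\Pi_{2^{i-1}}g\quad(1\le i\le m),\qquad d_{m+1}=g-\Pi_{2^m}g+y .
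\]
Let $P_0$ project on the coordinates $0$ and $1$. Let $P_v$ project on $2^v\le j<2^{v+1}$ for $1\le v\le m$, and let $P_{m+1}$ project on $j\ge2^{m+1}$. By Eq.~\ref{eq:taylor}, $\|P_vd_i\|\le C2^{-v\kappa-i\theta}$.

The value $F(g(w)+y)$ is a sum of $(m+2)^{2k}$ terms
\[
\langle\bar\beta,\;P_{v_1}d_{i_1}\otimes\dots\otimes P_{v_k}d_{i_k}\rangle .
\]
In a given term, renumber the factors, without moving them, so that $i_1\le\dots\le i_k$. Put $i_0=0$. Call the term \emph{low} if
\[
i_l+v_{l+1}+\dots+v_k\le m\qquad\text{for some }l\in\{0,\dots,k\}.
\]
In that case, the factors numbered $1,\dots,l$ do not involve $y$ and are piecewise polynomials on $\cD_{2^{i_l}}$. Their tensor product stays in a space of dimension at most $C2^{i_l}$. Every other factor has $v\le m$ and stays in a space of dimension at most $2^{v+1}$. So, as $w$ and $y$ vary, the tensor of a low term stays in a space of dimension at most $C2^m=CJ^k$. Let $\cN$ consist of those $F$ for which $\bar\beta$ is orthogonal to all of these spaces. It has the stated codimension, and low terms vanish on it.

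Now take a term that is not low, and let $v^*=\max_lv_l$. Then
\[
\sum_lv_l>kn,\qquad v^*>n,\qquad i_l>kn-(k-l)v^*\quad(1\le l\le k).
\]
The term involves only coefficients with $|\bj|\ge2^{v^*}$. It is therefore at most $C\|F\|_b2^{-E}$, where
\[
\begin{aligned}
E=bv^*+\kappa\sum_lv_l+\theta\sum_li_l&\ge\Big(b-\theta\frac{k(k-1)}2\Big)v^*+\kappa kn+\theta k^2n\\
&\ge n\Big(b+k\kappa+\theta\frac{k(k+1)}2\Big)=n\Big(b+a_k-\frac k2\Big).
\end{aligned}
\]
Summing over the terms proves the lemma.
\end{proof}

We also use two standard inequalities for independent variables $X_1,\dots,X_m$, see \cite{blm}. Suppose that $X_i$ determines an $L$-Lipschitz function $\psi_i$ and a linear functional $\ell_i$ of norm at most $\mu$ on a Hilbert space. Symmetrization, the contraction principle, and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:rad}
\E\sup_{\|x\|\le D}\frac1m\sum_{i=1}^m\big\{\E\psi_i(\ell_i(x))-\psi_i(\ell_i(x))\big\}\le\frac{2L\mu D}{\sqrt m}.
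\end{equation}
Next, suppose that changing one $X_i$ changes a statistic by at most $1/m$. By the bounded differences inequality, the statistic exceeds its mean by $x>0$ with probability at most $e^{-2mx^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Put $A'=p\{2+\theta(2p+2)\}$ and $A_k=k(A'+2p+1)$. Let $\cG_0$ be the set of $g$ such that, for all large $n$, Eq.~\ref{eq:stable} holds with $J=2^n$, $N=L_nJ^p$, and $\Lambda=n^{A_p}$. For each $n$ this is a closed condition on $g$, so $\cG_0$ is Borel. On $\cG_0$, Lemma~\ref{lem:risk} gives Eq.~\ref{eq:upper}, and Theorem~\ref{thm:lower} then gives the limit. It remains to show that $\cG_0$ is prevalent.

\medskip\noindent\emph{Step 1: the perturbation.}
For $n\ge1$ and $1\le k\le p$, put
\[
J=2^n,\qquad N_k=L_nJ^k,\qquad\epsilon_k=n^{-2}N_k^{-\theta}J^{-\kappa-1/2},\qquad\xi_{n,k}=\epsilon_k\sum_{I\in\cD_{N_k}}x_I\chi_I\sigma_I .
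\]
Here $x_I$ is uniform on $\{0,1/p,\dots,1\}$, and $\sigma_I=\sum_{j\le J}\pm e_j$ has uniform random signs. All of these variables are independent, also across $n$ and $k$. Since $|\sigma_I|_\kappa\le J^{\kappa+1/2}$,
\begin{equation}\label{eq:sizes}
\|\xi_{n,k}\|_\cG\le Cn^{-2},\qquad\sup_w|\xi_{n,k}(w)|_\kappa\le J^{-k\theta},\qquad\epsilon_1\cdots\epsilon_k\ge cn^{-A'}J^{-a_k}.
\end{equation}
The sum $\xi=\sum_{n,k}\xi_{n,k}$ is a continuous function on a product of finite sets, so it has compact support.

Fix $g\in\cG$ and a large $n$. Put $g^0=g+\xi-\sum_k\xi_{n,k}$ and $g^k=g^{k-1}+\xi_{n,k}$. Then $g^p=g+\xi$, and $\xi_{n,k}$ is independent of $g^{k-1}$. The norms of all $g^k$ are bounded by a nonrandom $G$ that does not depend on $n$.

\medskip\noindent\emph{Step 2: the induction hypothesis.}
Let $N=N_p$, $\chi_k=\sum_{I\in\cD_{N_k}}\chi_I$, and $\omega_k=f\prod_{l=k+1}^p\chi_l$. For $B\in\cD_N$, define
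\[
\ell_B^k(F)=N\int_B\omega_k(w)F(g^k(w))\dx w .
\]
Call $F\in\cP_k$ \emph{$k$-admissible} if $\|F\|=1$ and $\|F\|_b\le D_k=n^{-A_k}J^b$. We will choose constants $c_k>0$ that do not depend on $n$. With $\delta_k=c_k\epsilon_1\cdots\epsilon_k$, consider the event
\[
\mathcal H_k:\qquad\#\{B\in\cD_N:|\ell_B^k(F)|\ge\delta_k\}\ge c_kN\quad\text{for every $k$-admissible }F .
\]
It is a closed condition on $g^k$.

The product $\chi_1\cdots\chi_p$ takes values in $[0,1]$ and has integral at least $1/2$. So its average is at least $1/4$ on at least a quarter of the boxes $B$. Call these boxes regular. On a regular box, $N\int_B\omega_k\ge1/(4M)$ for every $k$. In particular, $\mathcal H_0$ holds with $c_0=1/(4M)$.

Now fix $k\ge1$ and condition on a value of $g^{k-1}$ for which $\mathcal H_{k-1}$ holds. Steps 3 and 4 show that $\mathcal H_k$ fails with probability at most $e^{-cN_k}$, once $n$ exceeds a nonrandom threshold.

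\medskip\noindent\emph{Step 3: one polynomial.}
We claim that, for small enough $c_k$, every $k$-admissible $F$ satisfies
\begin{equation}\label{eq:smallball}
\frac1N\sum_B\Pr\big(|\ell_B^k(F)|\ge2\delta_k\big)\ge4c_k .
\end{equation}
Let $\beta_0$ be the constant term of $F$. By Eq.~\ref{eq:basic}, there is $c_*>0$ such that, if $\|F-\beta_0\|\le c_*$, then $F(g^k(w))$ has constant sign and modulus at least $1/2$. In that case $|\ell_B^k(F)|\ge1/(8M)$ on regular boxes, which gives Eq.~\ref{eq:smallball}.

Suppose instead that $\|F-\beta_0\|>c_*$. Let $\sigma$ be distributed as $\sigma_I$, and let $\partial_\sigma F\in\cP_{k-1}$ be the derivative of $F$ in the direction $\sigma$. For large $n$,
\[
\E\|\partial_\sigma F\|^2=\sum_{j\le J}\|\partial_{e_j}F\|^2\ge\|F-\beta_0\|^2-J^{-2b}\|F\|_b^2\ge\frac{c_*^2}2,\qquad\E\|\partial_\sigma F\|_b^2\le p^2D_k^2 .
\]
A Rademacher sum in a Hilbert space satisfies $\E\|\cdot\|^4\le3(\E\|\cdot\|^2)^2$. By the Paley--Zygmund inequality, $\|\partial_\sigma F\|\ge c_*/2$ with probability at least $1/12$. By Markov's inequality, $\|\partial_\sigma F\|_b>5pD_k$ with probability at most $1/25$. Also, $10pD_k/c_*\le D_{k-1}$ for large $n$.

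Thus, with probability at least $1/24$, the polynomial $\partial_\sigma F$ has norm at least $c_*/2$ and its normalization is $(k-1)$-admissible. Applying $\mathcal H_{k-1}$,
\begin{equation}\label{eq:deriv}
\frac1N\sum_B\Pr\big(|\ell_B^{k-1}(\partial_\sigma F)|\ge c_*\delta_{k-1}/2\big)\ge\frac{c_{k-1}}{24}.
\end{equation}
If $B\subset I\in\cD_{N_k}$, then $\ell_B^k(F)=u(x_I)$, where
\[
u(x)=N\int_B\omega_k\,F\big(g^{k-1}+x\epsilon_k\chi_k\sigma_I\big)\,\dx w
\]
is a polynomial of degree at most $p$. Since $\omega_k\chi_k=\omega_{k-1}$,
\[
u'(0)=\epsilon_k\,\ell_B^{k-1}(\partial_{\sigma_I}F).
\]
By Lagrange interpolation, $|u(x)|\ge c|u'(0)|$ for at least one of the $p+1$ possible values of $x_I$. As $x_I$ is independent of $\sigma_I$, Eq.~\ref{eq:deriv} implies Eq.~\ref{eq:smallball}.

\medskip\noindent\emph{Step 4: all polynomials.}
Let $\psi:\R\to[0,1]$ be $1/\delta_k$-Lipschitz, with $\psi(x)=0$ for $|x|\le\delta_k$ and $\psi(x)=1$ for $|x|\ge2\delta_k$. Put
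\[
\Xi(F)=\frac1N\sum_B\psi(\ell_B^k(F)).
\]
By Eq.~\ref{eq:smallball}, $\E\,\Xi(F)\ge4c_k$ for $k$-admissible $F$. It suffices to show that $\Xi(F)\ge c_k$ for all of them at once.

Take $\cN$ from Lemma~\ref{lem:width}, applied to $g^{k-1}$. Write $F=F_1+F_2$ with $F_1\in\cN^\perp$ and $F_2\in\cN$, orthogonally in $\cP_k^b$. Both parts have $\|\cdot\|_b$-norm at most $D_k$. By that lemma and Eq.~\ref{eq:sizes}, for every realization of $\xi_{n,k}$, the restriction of $\ell_B^k$ to $\cN$ has norm at most
\[
\mu=Cn^{2p}J^{k/2-a_k-b}.
\]
For fixed $F_1$, let
\[
\Gamma(F_1)=\sup_{F_2\in\cN,\ \|F_2\|_b\le D_k}\big\{\E\,\Xi(F_1+F_2)-\Xi(F_1+F_2)\big\}.
\]
Divide the boxes $B$ into $N/N_k$ groups, each containing one box from every $I\in\cD_{N_k}$. Within a group, the functionals $\ell_B^k$ are independent. Apply Eq.~\ref{eq:rad} to each group, with the functions $\psi(\ell_B^k(F_1)+\cdot)$, and average over the groups. By Eq.~\ref{eq:sizes},
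\[
\E\,\Gamma(F_1)\le\frac{2\mu D_k}{\delta_k\sqrt{N_k}}\le Cn^{2p+A'-A_k}\le\frac Cn .
\]
Changing one pair $(x_I,\sigma_I)$ changes $\Gamma(F_1)$ by at most $1/N_k$. Hence, for large $n$,
\[
\Pr\big(\Gamma(F_1)>c_k\big)\le\exp(-c_k^2N_k/2).
\]

By Eq.~\ref{eq:basic}, $\Xi$ is $C/\delta_k$-Lipschitz for $\|\cdot\|_b$. Cover the ball of radius $D_k$ in $\cN^\perp$ by a net of mesh $c_k\delta_k/C$. We have $\dim\cN^\perp\le Cn^{2p}J^k$ and $\log(2+D_k/\delta_k)\le Cn$. The net can therefore be chosen with log-cardinality at most
\[
Cn^{2p+1}J^k\le CN_k/n .
\]
By the union bound, $\Gamma\le c_k$ on the whole net, except with probability at most $\exp(-c_k^2N_k/4)$. Replacing $F_1$ by its nearest net point changes each of $\Xi$ and $\E\,\Xi$ by at most $c_k$. Outside the exceptional event, every $k$-admissible $F$ thus satisfies $\Xi(F)\ge4c_k-3c_k=c_k$, and $\mathcal H_k$ holds.

\medskip\noindent\emph{Step 5: conclusion.}
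By induction, $\mathcal H_p$ fails with probability at most $p\exp(-c2^n)$ for large $n$. By the Borel--Cantelli lemma, almost surely it holds for all large $n$.

Take such an $n$ and a nonzero $F\in\cP_p^b$. If $F/\|F\|$ is not $p$-admissible, then $\|F\|\le n^{A_p}J^{-b}\|F\|_b$. If it is, then, since $\omega_p=f$,
\[
[F]_{g+\xi,N}^2=\frac1N\sum_B\ell_B^p(F)^2\ge c_p\delta_p^2\|F\|^2\ge cn^{-2A'}J^{-2a_p}\|F\|^2 .
\]
Since $A_p>A'$, in both cases Eq.~\ref{eq:stable} holds with $\Lambda=n^{A_p}$ for large $n$. Hence $g+\xi\in\cG_0$ almost surely.
\end{proof}

\end{document}
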